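# A Non-Oscillation Criterion for Inertial Viscosity Splitting Methods in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pan and Wang obtained strong convergence of a relaxed inertial viscosity splitting method for accretive operators, assuming that the inertial displacements are summable. We replace this assumption on the iterates by a non-oscillation condition on the inertial and relaxation parameters. Under suitable conditions on the step sizes and viscosity weights, strong convergence holds in every uniformly convex Banach space with a uniformly Gâteaux differentiable norm. The result contains the theorem of Pan and Wang. With a matching relaxation, it allows non-vanishing inertia, alternated inertia larger than one, and Nesterov-type inertia with summable viscosity weights. We also prove a converse. Fix arbitrary sequences of upper bounds for the inertia and the relaxation, the latter positive. All admissible parameters within these bounds, idle steps included, give convergence in all spaces $L_p$, $1<p<\infty$, if and only if non-oscillation holds whenever the relaxation bounds are multiplied by a constant less than one.

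**Keywords:** Banach spaces; accretive operators; viscosity splitting method; inertial method; non-oscillation

**MSC:** 47H06; 47H09; 47J25; 39A21

## 1. Introduction

In what follows, $E$ is a real smooth Banach space with dual $E^*$. Its normalized duality mapping $J:E\to E^*$ is determined by
$$\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2 .$$
Given accretive operators $A:E\to E$ and $B:E\to2^E$, we look for a solution of
$$0\in(A+B)x .$$
Variational inequalities and composite convex minimization problems are instances of this inclusion. We write $\Omega$ for its solution set and $T_r=(I+rB)^{-1}(I-rA)$ for the forward-backward operator.

In 2012, López et al. [2] proved strong convergence of the Halpern-type method
$$x_{n+1}=\beta_nu+(1-\beta_n)T_{r_n}x_n,$$
with errors allowed, in uniformly convex and $q$-uniformly smooth spaces. Pholasa et al. [3] added a relaxation step in 2016. For $A=0$, Aoyama and Toyoda [4] treated uniformly convex spaces with a uniformly Gâteaux differentiable norm.

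In Hilbert spaces, convergence of inertial methods can be guaranteed by conditions on the parameters alone, as Alvarez and Attouch [5] showed in 2001. For example, the Krasnoselskii–Mann iteration with constant inertia $\alpha$ and relaxation $\lambda$ converges weakly if $\lambda<(1-\alpha)^2/(1-\alpha+2\alpha^2)$; see [6,7]. Inertia tending to one is studied in [8,9], alternated inertia in [10], and inertia with Tikhonov regularization in [11]. These arguments use the inner product.

In 2019, Pan and Wang [1] considered the scheme
$$\begin{cases}w_n=x_n+\alpha_n(x_n-x_{n-1}),\\ y_n=\delta_nw_n+(1-\delta_n)T_{r_n}w_n,\\ x_{n+1}=\beta_nf(x_n)+(1-\beta_n)y_n\end{cases}\tag{1}$$
in a uniformly convex and uniformly smooth space. There $A$ is $\alpha$-inverse strongly accretive, $B$ is $m$-accretive and $f$ is a contraction. They assume $\beta_n\to0$, $\sum\beta_n=\infty$ and $\limsup\delta_n<1$. The steps eventually lie in a compact subinterval of $(0,2\alpha/k)$, where $k$ is the smoothness coefficient of $E$. Their main theorem gives strong convergence provided that
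$$\sum_{n}\alpha_n\|x_n-x_{n-1}\|<\infty.\tag{2}$$
Cholamjiak and Shehu [12] studied a Halpern-type method in which $\alpha_n$ is cut off on-line so that $\alpha_n\|x_n-x_{n-1}\|=o(\beta_n)$; see [13] for a relaxed method. Both this condition and (2) make the inertial term small enough to be handled as an error.

This paper determines when no such condition is needed.

* Theorem 1 replaces (2) by the non-oscillation of a scalar recursion built from $\alpha_n$ and $\delta_n$. It also weakens the conditions $\sum\beta_n=\infty$ and $\limsup\delta_n<1$, and it requires no monotonicity or bounded variation of the parameters.
* Theorem 2 characterizes all bounds $\alpha_n\le a_n$, $1-\delta_n\le l_n$ (with $l_n>0$) that guarantee convergence in all spaces $L_p$, under the remaining hypotheses of Theorem 1. When the criterion fails, some parameters within the bounds produce unbounded iterates in a finite-dimensional $\ell_p$ space.

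Several of the tools are borrowed. The auxiliary sequence in Lemma 3 is that of the three-sequence form of accelerated gradient methods [14]. Rewriting a multistep method so that its coefficients become nonnegative is a known device in numerical analysis [15]. The numbers $\tau_n$ below are those of Attouch and Cabot [9], and the Riccati substitution is classical [16]. Strong nonexpansiveness is due to Bruck and Reich [17]; for its use in Halpern's method see [4,18]. Worst-case mappings in the maximum norm were built from Lipschitz test functions by Bravo and Cominetti [19], for a different purpose.

## 2. Preliminaries

An operator $B$ is accretive if $\langle u-v,J(x-y)\rangle\ge0$ whenever $u\in Bx$ and $v\in By$. It is $m$-accretive if, in addition, $I+rB$ is surjective for all $r>0$. Our standing hypothesis is the following.

**(H)** $E$ is uniformly convex with a uniformly Gâteaux differentiable norm, $B$ is $m$-accretive, $I-\bar rA$ is nonexpansive for some $\bar r>0$, $\Omega\neq\emptyset$, and $f:E\to E$ is a contraction with coefficient $\rho\in[0,1)$.

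In the setting of [1], (H) holds with $\bar r=2\alpha/k$, by [1, Lemma 7] with $B=0$. The parameters range over $\alpha_n\ge0$, $\beta_n\in[0,1)$, $\delta_n\in[0,1]$ and $r_n>0$. A step with $\delta_n=1$ and $\beta_n=0$ is called *idle*; it consists of the extrapolation alone. By an $L_p$ space we mean a real space $L_p(\mu)$ with $1<p<\infty$.

Under (H), the mapping $T_r$ is nonexpansive for $0<r\le\bar r$, and $\operatorname{Fix}T_r=\Omega$. As in [2],
$$\|w-T_sw\|\le2\|w-T_rw\|\qquad(0<s\le r).\tag{3}$$
Indeed, $t=T_rw$ satisfies $t=(I+sB)^{-1}\big(t+\frac sr(w-t)-sAw\big)$, so $\|t-T_sw\|\le\|t-w\|$.

Given $\{\alpha_n\}$, we write $\hat x_n=x_n+\alpha_n(x_n-x_{n-1})$ for any vector or scalar sequence $\{x_n\}$. We also put
$$\tau_n=1+\alpha_n+\alpha_n\alpha_{n+1}+\cdots\in[1,\infty],\qquad\text{so that}\quad\tau_n=1+\alpha_n\tau_{n+1}.$$

**Definition 1.** Let $\alpha_n\ge0$ and $\lambda_n\in[0,1]$. The pair $(\alpha_n,\lambda_n)$ is *non-oscillatory* if there are real numbers $\gamma_n\ge\alpha_n$ such that, for all large $n$,
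$$\frac{\gamma_{n+1}}{1+\gamma_{n+1}}\le(1-\lambda_n)\Big(1-\frac{\alpha_n}{\gamma_n}\Big),\qquad\text{with }0/0:=0.\tag{4}$$

The property is preserved when $\alpha_n$ and $\lambda_n$ are decreased. To explain the name, suppose that all $\alpha_n>0$ and substitute $\gamma_n=u_n/(u_{n-1}-u_n)$. The definition then says that the inequality $u_{n+1}\le(1-\lambda_n)\hat u_n$ has an eventually positive, strictly decreasing solution.

**Lemma 1** ([20,21])**.** *Let $E$ be as in (H), and let $S:E\to E$ be nonexpansive with a fixed point. For $u\in E$, the solution of $z_t=tu+(1-t)Sz_t$ converges strongly to $Qu$ as $t\to0^+$, where $Q$ is the sunny nonexpansive retraction onto $\operatorname{Fix}S$.*

We use a standard consequence. If $\{q_i\}$ is bounded and $\|q_i-Sq_i\|\to0$, then
$$\limsup_i\langle u-Qu,J(q_i-Qu)\rangle\le0.\tag{5}$$
Indeed, the inequality $\|z_t-q_i\|^2\le(1-t)^2\|Sz_t-q_i\|^2+2t\langle u-q_i,J(z_t-q_i)\rangle$ gives $\limsup_i\langle u-z_t,J(q_i-z_t)\rangle\le Ct$. Now let $t\to0$, using that $J$ is norm-to-weak\* uniformly continuous on bounded sets.

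**Lemma 2.** *Assume (H), $A0=0$, $0\in B0$ and $0<r_-\le r_+<\bar r$. Put $S_r=I+(T_r-I)/c$. The following statements hold for $c=1$. In an $L_p$ space they also hold for all $c<1$ close enough to $1$.*

*(a) $\|S_rw\|\le\|w\|$ for all $w\in E$ and $r\in[r_-,r_+]$.*

*(b) If $r_i\in[r_-,r_+]$, $\|w_i\|\le R_i$ and $\|S_{r_i}w_i\|/R_i\to1$, then $\|w_i-T_{r_i}w_i\|/R_i\to0$.*

**Proof.** Let $t=T_rw$, $\mu=r/\bar r$, $w'=w-\bar rAw$ and $v=w-rAw=(1-\mu)w+\mu w'$. Then $\|w'\|\le\|w\|$, and accretivity gives $\langle v-t,Jt\rangle\ge0$. Hence
$$\|t\|\le\|v\|\le\|w\|,\qquad\|t\|\le\|(t+v)/2\|.$$
This proves (a) for $c=1$. In (b), uniform convexity gives $\|t_i-v_i\|/R_i\to0$. Since $\|v_i\|/R_i\to1$ and $\mu_i$ stays in a compact subset of $(0,1)$, it also gives $\|w_i-w_i'\|/R_i\to0$. This proves (b) for $c=1$.

Now let $E=L_p$, $\varphi=\|\cdot\|^p$ and $\mathcal D(x,t)=\varphi(x)-\varphi(t)-\langle x-t,\varphi'(t)\rangle$. There is a constant $C_p$ with
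$$\mathcal D(t-h,t)\le C_p\,\mathcal D(t+h,t).$$
It suffices to check this for scalars. The case $t=0$ is clear, and otherwise we may take $t=1$. The quotient of the two expressions is then continuous for $h\ne0$, and it tends to $1$ as $h\to0$ and as $|h|\to\infty$.

Put $G=\varphi(w)-\varphi(t)\ge0$. We have $\langle v-t,\varphi'(t)\rangle\ge0$ and $\langle w'-t,\varphi'(t)\rangle\le G$. Therefore
$$\langle t-w,\varphi'(t)\rangle\le\frac{\mu G}{1-\mu},\qquad\mathcal D(w,t)\le\frac G{1-\mu}.$$
For $0\le\kappa\le(1-r_+/\bar r)/(1+C_p)$, convexity of $\mathcal D(\cdot,t)$ yields
$$\varphi(t+\kappa(t-w))\le\varphi(t)+\kappa(1+C_p)\frac G{1-\mu}\le\varphi(w).$$
With $\kappa=2/c-2$, the point $S_rw$ is the midpoint of $t$ and $t+\kappa(t-w)$. Thus $\|S_rw\|\le(\|t\|+\|w\|)/2$, and both statements follow from the case $c=1$. $\square$

**Lemma 3.** *Suppose that (4) holds for $n\ge m$. Then all $\tau_n$ are finite. Let vectors $x_n$ and real numbers $X_n$ satisfy*
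$$x_{n+1}=(1-\lambda_n)\hat x_n+p_n,\qquad X_{n+1}=(1-\lambda_n)\hat X_n+P_n\qquad(n\ge m).$$
*Put $v_n=x_n+\gamma_n(x_n-x_{n-1})$, and assume $X_{m-1}=X_m\ge\max\{\|x_m\|,\|v_m\|\}$. If $n\ge m$ and $\|p_k\|\le P_k$ for $m\le k<n$, then $\|x_n\|\le X_n$ and $\|\hat x_n\|\le\hat X_n$.*

**Proof.** Inequality (4) implies $1+\gamma_n\ge1+\alpha_n(1+\gamma_{n+1})$. Iterating gives $\tau_n\le1+\gamma_n$ for $n\ge m$, so all $\tau_n$ are finite.

With $g_n=\alpha_n/\gamma_n\in[0,1]$, we have $\hat x_n=(1-g_n)x_n+g_nv_n$ and
$$v_{n+1}=\big[(1+\gamma_{n+1})(1-\lambda_n)(1-g_n)-\gamma_{n+1}\big]x_n+(1+\gamma_{n+1})\big[(1-\lambda_n)g_nv_n+p_n\big].$$
By (4), both $x_{n+1}$ and $v_{n+1}$ are linear combinations of $x_n,v_n,p_n$ with nonnegative coefficients. The same identities hold for $X_n$, $V_n=X_n+\gamma_n(X_n-X_{n-1})$ and $P_n$. Induction gives $\|x_n\|\le X_n$ and $\|v_n\|\le V_n$, and hence $\|\hat x_n\|\le\hat X_n$. $\square$

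The rest of this section is needed only for Theorem 2. Consider the scalar recursion
$$u_{n+1}=(1-\lambda_n)\hat u_n.\tag{6}$$
When the $\tau_n$ are finite, put $h_n=1/\tau_{n+1}$ and $\bar u_n=u_n+(\tau_n-1)(u_n-u_{n-1})$. The number $\bar u_n$ is the limit the solution would have if $\lambda_k$ were zero for all $k\ge n$. Direct calculation gives
$$\hat u_n=(1-h_n)u_n+h_n\bar u_n,\qquad\bar u_{n+1}=\bar u_n-\tau_{n+1}\lambda_n\hat u_n.\tag{7}$$

**Definition 2.** Let $a_n\ge0$, $l_n\in(0,1]$ and $0<\varepsilon\le1/2$. An *$\varepsilon$-block* consists of indices $m\le e<m'$ and numbers $\alpha_n\in[0,a_n]$, $\lambda_n\in[0,l_n]$ for $m\le n\le m'$, such that:

* $\alpha_m=0$, $\lambda_n>0$ for $n\le e$, and $\lambda_n=0$ for $n>e$;
* the solution of (6) with $u_m=1$ satisfies $\hat u_n\ge\varepsilon$ for $m\le n\le e$, and $u_{m'+1}=-\varepsilon$.

The indices $m,\dots,e$ are called *active*.

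**Lemma 4.** *If $(a_n,cl_n)$ fails to be non-oscillatory for some $c\in(0,1)$, then for some $\varepsilon>0$ there are $\varepsilon$-blocks with arbitrarily large $m$.*

**Proof.** In this proof, hats, bars and $\tau_n$ refer to the sequence $\{a_n\}$.

*Step 1: Completing a block.* It is enough to find $\lambda_n\in(0,l_n]$, $m\le n\le e$, for which the solution with $u_{m-1}=u_m=1$ has $\hat u_n\ge\varepsilon$ on $[m,e]$ and $\bar u_{e+1}<-\varepsilon$. Indeed, continue with $\lambda_n=0$ and $\alpha_n=a_n$ until the solution first reaches or passes $-\varepsilon$, and decrease the last $\alpha_n$ to obtain equality. The value of $\alpha_m$ has no effect, so it can be set to zero.

If $\tau_{m+1}=\infty$, the single active step $\lambda_m=l_m$ can be completed in the same way. We may therefore assume that all $\tau_n$ are finite.

Put $H_n=\sum_{k<n}h_k$. For each $m\ge2$,
$$\prod_{k=m}^n(1-h_{k-1})=a_m\cdots a_n\tau_{n+1}/\tau_m\to0,$$
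because the numerator is a tail of the series for $\tau_m$. Hence $H_n\to\infty$.

Choose $\kappa\in(0,1/3]$ with $(1-2\kappa)^2(1-\kappa)\ge c$, and set
$$K=2/\kappa,\qquad\eta=\exp(-2(K+1)/\kappa),\qquad\varepsilon=\kappa\eta .$$
Suppose that there are no $\varepsilon$-blocks with large $m$. We will show that $(a_n,cl_n)$ is non-oscillatory.

*Step 2: Positivity on windows.* For large $m$, let $u$ solve (6) with $\lambda_n=(1-2\kappa)l_n$ and $u_{m-1}=u_m=1$. We claim that
$$\bar u_n>\kappa\hat u_{n-1}>0\quad\text{whenever } n>m\text{ and }H_n-H_m\le K+1.\tag{8}$$

Let $n$ be the first index at which this fails. For $m<k<n$, induction gives
$$\hat u_{k-1}\ge u_k\ge\hat u_k\ge\bar u_k>\kappa\hat u_{k-1}>0.$$
By (7), $\lambda_{k-1}<h_{k-1}$ and $\hat u_k\ge(1-h_k)(1-h_{k-1})\hat u_{k-1}$. Since $\max\{\kappa,1-x\}\ge\exp(-x/\kappa)$ for $x\ge0$, we get
$$\hat u_k\ge\hat u_{k-1}\exp\big(-(h_{k-1}+h_k)/\kappa\big).$$
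Thus $\hat u_{n-1}\ge\eta$.

Put $d=2\kappa\hat u_{n-1}$ and $u'=(u-d)/(1-d)$. For $m\le k<n$, the sequence $u'$ solves (6) with
$$\lambda_k'=\lambda_k\hat u_k/(\hat u_k-d)\in(0,l_k].$$
Moreover, $\hat u'_k\ge(1-2\kappa)\eta\ge\varepsilon$ for these $k$, and $\bar u_n'\le-\kappa\hat u_{n-1}/(1-d)<-\varepsilon$. Step 1 now gives an $\varepsilon$-block. This contradiction proves (8).

*Step 3: Averaging the windows.* On the window in (8), the numbers $\sigma_n^{(m)}=1-\bar u_n/u_n$ lie in $[0,1)$, and $\sigma_m^{(m)}=0$. With $\Lambda_n=\lambda_n/(1-\lambda_n)$, they satisfy
$$\sigma^{(m)}_{n+1}=\Phi_n(\sigma^{(m)}_n,\Lambda_n),\qquad\Phi_n(\sigma,\Lambda)=\frac{(1-h_n)(\sigma+\Lambda/h_n)}{1-h_n\sigma}.$$
Let $m(t)$ be the least index with $H_{m(t)}\ge t$. For large $n$ define
$$\bar\sigma_n=\frac1K\int_{H_n-K}^{H_n}\sigma_n^{(m(t))}\,dt,\qquad\sigma_n=(1-2\kappa)\bar\sigma_n+\kappa\in(0,1).$$
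Since $\Phi_n$ is convex in $\sigma$, Jensen's inequality gives
$$\Phi_n(\bar\sigma_n,\Lambda_n)\le\frac1K\int_{H_n-K}^{H_n}\sigma_{n+1}^{(m(t))}\,dt\le\bar\sigma_{n+1}+\frac{h_n}K.$$
Convexity and $\Phi_n(\frac12,0)\le\frac12(1-h_n/2)$ give
$$\Phi_n(\sigma_n,0)\le(1-2\kappa)\Phi_n(\bar\sigma_n,0)+\kappa-\kappa h_n/2.$$
Also $1-h_n\sigma_n\ge(1-\kappa)(1-h_n\bar\sigma_n)$. The number $\Lambda_n'=cl_n/(1-cl_n)$ is at most $(1-2\kappa)(1-\kappa)\Lambda_n$. Combining these facts, we obtain
$$\Phi_n(\sigma_n,\Lambda_n')\le(1-2\kappa)\Phi_n(\bar\sigma_n,\Lambda_n)+\kappa-\kappa h_n/2\le\sigma_{n+1}.$$

Put $\gamma_n=(\tau_n-1)/\sigma_n\ge a_n$. Then $a_n/\gamma_n\le h_n\sigma_n$. If $\gamma_{n+1}>0$, the last display is equivalent to
$$1+\frac1{\gamma_{n+1}}\ge\frac1{(1-cl_n)(1-h_n\sigma_n)},$$
which implies (4) for $(a_n,cl_n)$. If $\gamma_{n+1}=0$, then (4) is trivial. So $(a_n,cl_n)$ is non-oscillatory, contrary to the hypothesis. $\square$

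## 3. Main Results

**Theorem 1.** *Assume (H). Let $x_0,x_1\in E$ and*
$$\begin{cases}w_n=x_n+\alpha_n(x_n-x_{n-1}),\\ y_n=\delta_nw_n+(1-\delta_n)T_{r_n}w_n,\\ x_{n+1}=\beta_nf(x_n)+(1-\beta_n)y_n+e_n.\end{cases}\tag{9}$$
*Suppose that:*

*(i) $(\alpha_n,1-\delta_n)$ is non-oscillatory, or $E$ is an $L_p$ space and $(\alpha_n,c(1-\delta_n))$ is non-oscillatory for every $c\in(0,1)$;*

*(ii) $\beta_n=\xi_n(1-\delta_n)$ with $0\le\xi_n\to0$, and $\sum_n\tau_{n+1}\beta_n=\infty$;*

*(iii) $0<\liminf r_n\le\limsup r_n<\bar r$;*

*(iv) $\|e_n\|\le e_n'\beta_n+e_n''$, where $e_n',e_n''\ge0$, $e_n'\to0$ and $\sum_n\tau_{n+1}e_n''<\infty$.*

*Then $\{x_n\}$ converges strongly to the unique point $z$ with $z=Q(f(z))$, where $Q$ is the sunny nonexpansive retraction onto $\Omega$.*

**Proof.** The point $z$ exists and is unique because $Q\circ f$ is a contraction. After a translation we may assume $z=0$. Subtracting $A0$ from $A$ and adding it to $B$ does not change $T_r$, so we may also assume $A0=0$ and $0\in B0$. Put $u=f(0)$; then $Qu=0$.

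Choose $[r_-,r_+]\subset(0,\bar r)$ containing $r_n$ for all large $n$. By (i), there is $c\in(0,1]$ for which Lemma 2 applies and $(\alpha_n,\lambda_n)$ is non-oscillatory, where $\lambda_n=c(1-\delta_n)$. After replacing $\xi_n$ by $\xi_n/c$, we have
$$\beta_n=\xi_n\lambda_n,\qquad y_n=(1-\lambda_n)w_n+\lambda_nS_{r_n}w_n.$$
Set $\theta=(1-\rho)/2$ and $\rho'=\rho+\theta<1$. Fix $\eta>0$.

*Step 1: A one-step estimate.* We claim that there is $\xi^*\in(0,1)$ with the following property. If $0\le\xi\le\xi^*$, $R\ge\max\{\eta,\|w\|\}$, $r\in[r_-,r_+]$, and $y$ lies on the segment from $w$ to $t=S_rw$, then
$$\|t+\xi(u-y)\|\le(1-\xi+\theta\xi)R.\tag{10}$$

Otherwise there are such data with $0<\xi_i\to0$ for which $q_i=t_i+\xi_i(u-y_i)$ violates (10). Since $\|q_i-t_i\|=o(R_i)$ and $\|t_i\|\le R_i$, both $\|t_i\|/R_i$ and $\|q_i\|/R_i$ tend to $1$. Lemma 2 gives $\|t_i-w_i\|=o(R_i)$.

Let $j_i=Jq_i/\|q_i\|$. From $q_i=(1-\xi_i)t_i+\xi_iu+\xi_i(t_i-y_i)$ we get
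$$(1-\xi_i+\theta\xi_i)R_i<\langle q_i,j_i\rangle\le(1-\xi_i)R_i+\xi_i\langle u,j_i\rangle+\xi_i\,o(R_i).$$
Hence $\langle u,j_i\rangle\ge\theta R_i/2$ for large $i$. In particular, $\{R_i\}$ is bounded. Thus $\|q_i-w_i\|\to0$ and $\|w_i-T_{r_i}w_i\|\to0$, and (3) yields $\|q_i-T_{r_-}q_i\|\to0$. But $\langle u,Jq_i\rangle\ge\theta\eta^2/4$ for large $i$, which contradicts (5).

*Step 2: Scalar majorants.* Choose $m$ so large that $\sum_{k\ge m}\tau_{k+1}e_k''\le\eta$ and that, for $n\ge m$, inequality (4) holds and
$$r_n\in[r_-,r_+],\qquad\xi_n\le\xi^*,\qquad e_n'\le(1-\rho')\eta .$$
With $v_m$ as in Lemma 3, define
$$Y_{m-1}=Y_m=\max\{\|x_m\|,\|v_m\|\},\qquad Y_{n+1}=(1-\beta_n)\hat Y_n+\rho'\beta_nY_n,$$
$$Z_{m-1}=Z_m=0,\qquad Z_{n+1}=\hat Z_n+e_n''.$$
Summing the increments of $Z$ shows that $0\le Z_n\le\hat Z_n\le Z_{n+1}\le\eta$.

The recursion for $Y$ can be written as
$$Y_{n+1}=(1-\lambda_n)\hat Y_n+\big[(\lambda_n-\beta_n)\hat Y_n+\rho'\beta_nY_n\big].$$
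Lemma 3, applied inductively with the zero vector sequence, gives $Y_n\ge0$ and $\hat Y_n\ge0$. The differences $\Delta_n=Y_{n-1}-Y_n$ satisfy
$$\Delta_{n+1}=(1-\beta_n)\alpha_n\Delta_n+(1-\rho')\beta_nY_n.\tag{11}$$
They are therefore nonnegative. So $\hat Y_n\le Y_n$, and $Y_n$ decreases to a limit $Y_\infty\ge0$.

Suppose $Y_\infty>0$. Since $\sum\Delta_n<\infty$, (11) gives $\sum\beta_n<\infty$, so $\Pi=\prod_{n\ge m}(1-\beta_n)>0$. Solving (11) and summing, we find
$$\sum_{n>m}\Delta_n\ge(1-\rho')Y_\infty\Pi\sum_{k\ge m}\tau_{k+1}\beta_k=\infty,$$
a contradiction. Hence $Y_n\to0$.

*Step 3: Comparison.* Put $X_n=\eta+Y_n+Z_n$. Then $x_n$ and $X_n$ satisfy the recursions of Lemma 3 with
$$p_n=\lambda_n\big[S_{r_n}w_n+\xi_n(u-y_n)\big]+\beta_n(f(x_n)-u)+e_n,$$
$$P_n=\lambda_n\eta+(\lambda_n-\beta_n)\hat Y_n+\rho'\beta_nY_n+\lambda_n\hat Z_n+e_n''.$$
Suppose that $\|x_n\|\le X_n$ and $\|w_n\|\le\hat X_n$. We may apply (10) with $R=\hat X_n\ge\eta$. Both $X_n$ and $\hat X_n$ are at most $\eta+Y_n+\hat Z_n$, so
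$$\begin{aligned}\|p_n\|&\le(\lambda_n-\beta_n)\hat X_n+\beta_n(\theta\hat X_n+\rho X_n)+e_n'\beta_n+e_n''\\&\le(\lambda_n-\beta_n)(\eta+\hat Y_n+\hat Z_n)+\rho'\beta_n(\eta+Y_n+\hat Z_n)+(1-\rho')\eta\beta_n+e_n''\le P_n.\end{aligned}$$
By Lemma 3 and induction, $\|x_n\|\le X_n$ for all $n\ge m$. Therefore $\limsup\|x_n\|\le2\eta$. Since $\eta>0$ was arbitrary, $x_n\to0$. $\square$

**Corollary 1.** *Assume (H), (iii), $\beta_n\to0$ and $\sum\beta_n=\infty$. Let $a\in[0,1)$, and suppose that*
$$\delta_n\ge\frac{4a}{(1+a)^2}\ \text{ for large }n,\qquad\limsup\delta_n<1.$$
*Let $\{x_n\}$ be generated by (1). If $(\alpha_n-a)_+\|x_n-x_{n-1}\|$ is summable or is $o(\beta_n)$, then $x_n\to z$. In particular, this holds for every sequence $\{\alpha_n\}\subset[0,a]$.*

**Proof.** For large $n$ the mapping $\delta_nI+(1-\delta_n)T_{r_n}$ is nonexpansive. So (1) has the form (9) with inertia $\min\{\alpha_n,a\}$ and, for large $n$, $\|e_n\|\le(\alpha_n-a)_+\|x_n-x_{n-1}\|$. For this inertia, $1\le\tau_n\le1/(1-a)$, and (4) holds with $\gamma_n=2a/(1-a)$ and $\lambda_n=1-\delta_n$. Theorem 1 applies. $\square$

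The case $a=0$ contains the main theorem of [1].

**Corollary 2.** *Assume (H) and (iii). Let $a>1$, and suppose that for large $n$*
$$\alpha_n=1-\frac an,\qquad1-\delta_n\le\frac{(a-1)^2}{4n^2}.$$
*If $\beta_n=\xi_n(1-\delta_n)$ with $0\le\xi_n\to0$ and $\sum n\beta_n=\infty$, then the sequence (1) converges strongly to $z$.*

**Proof.** For $\gamma_n=1/\pi_n>0$ and $\lambda_n<1$, inequality (4) reads
$$\pi_{n+1}(1-\alpha_n\pi_n)-\alpha_n\pi_n\ge\frac{\lambda_n}{1-\lambda_n}.\tag{12}$$
Take $\lambda_n=1-\delta_n$ and $\pi_n=s/n$, where $s=(a-1)/2$. The left side is
$$\frac{s^2}{n^2}+\frac{s+(a+1)s^2}{n^3}+O(n^{-4}),$$
and the right side is at most $s^2/n^2+O(n^{-4})$. So (i) holds.

For large $n$, the numbers $(n-1)/(a-1)$ satisfy the recursion for $\tau_n$. Since $\alpha_n\cdots\alpha_N=O(N^{-a})$ as $N\to\infty$, they are equal to $\tau_n$. So (ii) holds. $\square$

For example, when $1-\delta_n=(a-1)^2/(4n^2)$, the summable weights $\beta_n=1/(n^2\log n)$ are allowed.

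**Theorem 2.** *Let $a_n\ge0$ and $l_n\in(0,1]$ be arbitrary sequences. Call the parameters of (1) admissible if they satisfy (ii), (iii) and*
$$0\le\alpha_n\le a_n,\qquad0\le1-\delta_n\le l_n.$$
*The following statements are equivalent.*

*(a) The pair $(a_n,cl_n)$ is non-oscillatory for every $c\in(0,1)$.*

*(b) In every $L_p$ space, $1<p<\infty$, the sequence (1) converges strongly to $z$ for all data satisfying (H), all admissible parameters and all initial points.*

*(c) In every space $\ell_p^N$, $1<p<\infty$, $N\in\mathbb N$, the sequence (1) is bounded for all such data, parameters and initial points.*

**Proof.** Theorem 1 gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is clear. Suppose that (a) fails. We construct an unbounded orbit and then a contraction that generates it.

By Lemma 4, there are disjoint $\varepsilon$-blocks with a common $\varepsilon$, which we number $j=1,2,\dots$ in increasing order. Put $\alpha_n=\lambda_n=0$ outside them. Below, $C$ denotes constants depending only on $\varepsilon$, and $L$ is an integer that is large in terms of $\varepsilon$.

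*Step 1: A linear system and its clock.* Consider
$$x_{n+1}=(1-\lambda_n)\hat x_n+\lambda_nq_n\tag{13}$$
with inputs prescribed at the active indices. Relabel the active indices as *nodes* $i=0,1,\dots$, and let $j(i)$ be the block containing node $i$. Write $q_i$ for the input and $W_i$ for the value of $\hat x_n$ at node $i$. We have
$$x_{n+1}-x_n=\alpha_n(x_n-x_{n-1})+\lambda_n(q_n-\hat x_n),$$
$$\hat x_{n+1}-\hat x_n=\lambda_n(q_n-\hat x_n)+\alpha_{n+1}(x_{n+1}-x_n).$$
Since the inertia vanishes at the start of each block, it follows that
$$W_{i+1}-W_i=\sum_kb_{ik}(q_k-W_k).\tag{14}$$
Here $k$ runs over the nodes $k\le i$ of block $j(i)$. The coefficients depend only on the parameters and satisfy $b_{ik}\ge0$ and $b_{ii}>0$.

Define a clock by $\omega_0=0$ and $\omega_{i+1}-\omega_i=\sum_kb_{ik}$. Let $s_j$ be its value at the first node of block $j$.

Let $U_i\in[\varepsilon,1]$ be the value at node $i$ of $\hat u_n$ from Definition 2. With zero input and value $1$ at the first node of block $j$, the solution of (14) from that node on is $(-\varepsilon)^{j(i)-j}U_i$. By (14), its decrement from a node $i$ of block $j$ to node $i+1$ lies between $\varepsilon(\omega_{i+1}-\omega_i)$ and $\omega_{i+1}-\omega_i$. Hence
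$$1\le s_{j+1}-s_j\le2/\varepsilon.$$
For nodes $k<i$, write $D=\omega_i-\omega_k$ and $D_*=\min\{D,1\}$. The same bounds on the decrements give
$$U_k-U_i\ge\varepsilon D\ \text{ if }j(k)=j(i),\qquad D_*\ge2\varepsilon\ \text{ if }j(k)<j(i).\tag{15}$$

*Step 2: Two kinds of input.* For $\phi:\mathbb R\to\mathbb R$ vanishing on $(-\infty,0]$, let $W_i[\phi]$ solve (14) with $W_0=0$ and $q_i=\phi(\omega_i)$.

First suppose that $\phi'$ is $(1/L)$-Lipschitz, and put $F_i=W_i[\phi]-\phi(\omega_i)+\phi'(\omega_i)$. We claim that
$$|F_i|\le C/L,\qquad|F_i-F_k|\le CD_*/L.\tag{16}$$
By (14) and the bound on the clock length of a block,
$$\Big|F_{i+1}-F_i+\sum_kb_{ik}F_k\Big|\le\frac CL(\omega_{i+1}-\omega_i).\tag{17}$$
On a given block, subtract from $F$ the zero-input solution with the same initial value. The running maximum $m_i$ of the absolute value of the difference starts at zero and satisfies
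$$m_{i+1}\le m_i+(\omega_{i+1}-\omega_i)(m_i+C/L).$$
So it is at most $C/L$, up to and including the first node of the next block. If $F^{(j)}$ is the value of $F$ at the first node of block $j$, then $F^{(1)}=0$ and $|F^{(j+1)}|\le\varepsilon|F^{(j)}|+C/L$. This proves the first bound in (16). The second follows from the first and (17).

Next, for $j\ge3$, let $\chi_j$ be the indicator function of $[s_{j-1},\infty)$. Then $W_i[\chi_j]=0$ before block $j-1$, and from that block on
$$W_i[\chi_j]=1-(-\varepsilon)^{j(i)-j+1}U_i.$$
Together with (14), this gives $|W_i[\chi_j]-W_k[\chi_j]|\le2D_*$ for all $k<i$. If $j(k)=j$ and $i>k$, then
$$W_k[\chi_j]\ge1+\varepsilon^2,\qquad W_k[\chi_j]-W_i[\chi_j]\ge\tfrac12\varepsilon^2D_*.\tag{18}$$
For the second inequality, use (15) when $j(i)=j$, and use $W_i[\chi_j]\le1+\varepsilon^3$ when $j(i)>j$.

*Step 3: Test functions.* Let $\psi(t)=L(1+\sin(t/L))$ for $|t|\le\pi L/2$, extended by $0$ on the left and by $2L$ on the right. Its derivative is even and $(1/L)$-Lipschitz. Put
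$$M(D)=2L\sin\big(\min\{D/(2L),\pi/2\}\big).$$
Then $0\le\psi(t+D)-\psi(t)\le M(D)$, and the upper bound is attained at $t=-D/2$. Also $M(D)\le2LD_*$ and $M(2\varepsilon)\ge\varepsilon$.

For $j\ge j_0:=7L+2$ define
$$\phi_{j,\nu}(t)=\psi(t-s_j-\nu)-\varepsilon\chi_j(t)\qquad(\nu=0,1,\dots,5L),$$
$$\phi_{j,*}(t)=\Big(1-\frac\varepsilon{2L}\Big)\psi(t-s_j+5L)+\varepsilon\chi_j(t).$$
Each of these functions $\phi$ vanishes for $t\le s_j-7L$ and satisfies $|\phi|\le2L$. For all nodes $k<i$,
$$|\phi(\omega_i)-\phi(\omega_k)|\le M(D),\qquad|W_i[\phi]-W_k[\phi]|\le CLD_*.\tag{19}$$
The second bound follows from Step 2. The first is immediate unless $\omega_k<s_{j-1}\le\omega_i$, in which case $D\ge2\varepsilon$. The increment of $\phi_{j,\nu}$ then lies in $[-\varepsilon,M(D)]$. The increment of $\phi_{j,*}$ lies in $[0,2L]$, which suffices if $D\ge\pi L$. If $D<\pi L$, then $\omega_k-s_j+5L\ge\pi L/2$, so this increment equals $\varepsilon$. This proves (19).

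We now show that for every pair $k<i$ with $j(k)\ge j_0$, some test function $\phi$, with block index in $[j(i)-9L,\,j(i)]$, satisfies
$$W_i[\phi]-W_k[\phi]\ge M(D)+\tfrac12\varepsilon^3D_*-CD_*/L.\tag{20}$$

Suppose first that $D\le8L$. Take $j=j(k)$, and choose $\nu\in\{0,\dots,5L\}$ so that $\zeta=(\omega_i+\omega_k)/2-s_j-\nu$ lies in $[-1,1]$. Let
$$\Psi(t)=\psi(t+D/2)-\psi(t-D/2).$$
Then $\Psi(0)=M(D)$. On $[-1,1]$, the Lipschitz bound gives $|\Psi'|\le D/L$, and the evenness of $\psi'$ gives $|\Psi'|\le2/L$. By (16), the smooth part of $\phi_{j,\nu}$ contributes at least
$$\Psi(\zeta)-\Psi'(\zeta)-CD_*/L\ge M(D)-CD_*/L.$$
By (18), the jump contributes at least $\frac12\varepsilon^3D_*$.

Suppose next that $D>8L$. Take $\phi=\phi_{j,*}$ with $j=j(i)$. Then $\omega_k\le s_j-7L$, so $W_k[\phi]=0$. By (16) and (18),
$$W_i[\phi]\ge2L-\varepsilon-C/L+\varepsilon(1+\varepsilon^2).$$
Since $M(D)=2L$, (20) holds in this case too.

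*Step 4: Reduction to finitely many coordinates.* Let $g=1+L^{-3}$, and choose an integer $P>17L$ with $\sum_{t\ge1}g^{-tP}\le L^{-2}$. Put $N=(5L+2)P$. Index the coordinates of $\mathbb R^N$ by pairs $(\nu,b)$, where $\nu\in\{0,\dots,5L,*\}$ and $b$ is a residue modulo $P$. Define
$$q_i(\nu,b)=\sum_{j\ge j_0,\ j\equiv b\ (\mathrm{mod}\ P)}g^j\phi_{j,\nu}(\omega_i),$$
and let $W_i\in\mathbb R^N$ solve (14) with $W_0=0$. Put also
$$\kappa_j=\frac1{L^2j},\qquad t_i=\frac{q_i}{1-\kappa_{j(i)}}.$$

Fix $k<i$ with $j(k)\ge j_0$, and let $\Gamma=g^{j(i)}$. Only terms with $j\le j(i)+8L$ affect the inputs or outputs up to node $i$. In each coordinate, their weights $g^j$ sum to at most $\Gamma(1+CL^{-2})$. Hence $\|q_i\|_\infty$ and $\|q_k\|_\infty$ are at most $CL\Gamma$, and (19) gives $\|q_i-q_k\|_\infty\le\Gamma(M(D)+CD_*/L)$. It follows that
$$\|t_i-t_k\|_\infty\le\Gamma\big(M(D)+CD_*/L\big).\tag{21}$$
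Indeed, within one block, $t_i-t_k$ is a multiple of $q_i-q_k$ by a factor at most $1+2L^{-2}$. For different blocks, $\|t_i-q_i\|_\infty+\|t_k-q_k\|_\infty\le C\Gamma/L$ and $D_*\ge2\varepsilon$.

Now consider the coordinate containing the test function from (20). The weight of that function is at least $\Gamma(1-CL^{-2})$. Later terms in this coordinate have no effect, because $P>17L$. Earlier terms have total weight at most $\Gamma L^{-2}$. By (19) and (20),
$$\|W_i-W_k\|_\infty\ge\Gamma\big(M(D)+\tfrac12\varepsilon^3D_*-CD_*/L\big).\tag{22}$$
Fix $L$ so large that $C/L\le\varepsilon^3/8$ in (21) and (22). Since $M(D)\le2LD_*$, we conclude that
$$\|t_i-t_k\|_\infty\le\vartheta\|W_i-W_k\|_\infty,\qquad\vartheta=\frac{16L+\varepsilon^3}{16L+3\varepsilon^3}<1.$$

*Step 5: The operators.* A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant [22]. Applying this to each coordinate, we obtain $T:\mathbb R^N\to\mathbb R^N$ that is $\vartheta$-Lipschitz in the maximum norm and satisfies $TW_i=t_i$ whenever $j(i)\ge j_0$.

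Choose $p\in(1,\infty)$ with $\vartheta'=N^{1/p}\vartheta<1$. Then $T$ is a $\vartheta'$-contraction of $E=\ell_p^N$. Take
$$A=I-T,\qquad B=0,\qquad f=0,\qquad r_n=1,\qquad\bar r=\frac2{1+\vartheta'}>1.$$
The Lipschitz constant of $I-\bar rA$ is at most $\bar r-1+\bar r\vartheta'=1$, and $\Omega=\operatorname{Fix}T\neq\emptyset$. So (H) and (iii) hold, and $T_{r_n}=T$.

Reset $\alpha_n=\lambda_n=0$ before block $j_0$, and let $x_0=x_1$ be the value of $W_i$ at the first node of that block. Put $\beta_n=\kappa_j\lambda_n$ in block $j$ and $\beta_n=0$ outside the blocks. Put $\delta_n=(1-\lambda_n)/(1-\beta_n)$. Then (1) becomes
$$x_{n+1}=(1-\lambda_n)w_n+(\lambda_n-\beta_n)Tw_n,$$
which coincides with (13), by induction.

These parameters are admissible. We have $0\le1-\delta_n\le\lambda_n\le l_n$, and in block $j$ we have $\beta_n\le\frac{\kappa_j}{1-\kappa_j}(1-\delta_n)$. Across each block $j\ge j_0$, the quantity $\bar u_n$ falls from $1$ to $-\varepsilon$ while $\hat u_n\le1$. By (7), the sum of $\tau_{n+1}\lambda_n$ over the block is therefore at least $1$. Hence
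$$\sum_n\tau_{n+1}\beta_n\ge\sum_{j\ge j_0}\kappa_j=\infty.$$

Finally, (22) with $k$ fixed shows that $\|W_i\|\to\infty$. Since $x_n=w_n$ at the first index of each block, $\{x_n\}$ is unbounded. Thus (c) fails. $\square$

## 4. Applications and Examples

We now evaluate criterion (a) of Theorem 2 for three common kinds of inertia. In each case it turns out to be equivalent to non-oscillation of $(a_n,l_n)$ itself. So whenever it holds, admissible parameters give convergence in every space allowed by (H).

**Example 1** (Constant bounds)**.** Let $a_n=a\in(0,1)$ and $l_n=1-\delta\in(0,1]$. If $\delta\ge4a/(1+a)^2$, the pair is non-oscillatory by the proof of Corollary 1.

Conversely, suppose that (4) holds. Then $\delta>0$, and for large $n$ the numbers $\theta_n=\gamma_n/(1+\gamma_n)>0$ satisfy
$$\theta_{n+1}\le\delta(1+a-a/\theta_n)\le\theta_n-\big(2\sqrt{a\delta}-\delta(1+a)\big).$$
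This is impossible if $\delta<4a/(1+a)^2$. That strict inequality persists when $l_n$ is replaced by $cl_n$ with $c$ close to $1$, so (a) then fails.

For instance, an arbitrary sequence $\{\alpha_n\}\subset[0,1/3]$ may be used without (2) when $\delta_n=3/4$.

**Example 2** (Alternated inertia)**.** Let $a_n=a>0$ for even $n$, $a_n=0$ for odd $n$, and $l_n=1-\delta\in(0,1]$. If $\delta\ge a/(1+a)$, then (4) holds with $\gamma_n=a_n$. Conversely, (4) for $(a_n,cl_n)$ at an odd index forces $a/(1+a)\le1-c(1-\delta)$. So (a) holds exactly when $\delta\ge a/(1+a)$. Here $a$ may exceed one. The same bound is known to be sufficient for alternated inertia without viscosity in the Euclidean setting [10].

**Example 3** (Nesterov-type inertia)**.** For large $n$, let $a_n=1-a/n$ and $l_n=b/n^2$, where $a>1$ and $b>0$. If $b\le(a-1)^2/4$, the pair is non-oscillatory by the proof of Corollary 2.

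Suppose that $b>(a-1)^2/4$ and that (4) holds. Then (12) gives $\pi_{n+1}\ge l_n+a_n\pi_n+a_n^2\pi_n^2$. For large $n$, the numbers $s_n=n\pi_n$ lie in $(0,2n]$ and satisfy
$$s_{n+1}-s_n\ge\frac1n\Big[b-\Big(a-1+\frac an\Big)s_n+a_n^2s_n^2\Big]\ge\frac{\zeta s_n^2}n$$
for some $\zeta>0$, because the limiting quadratic has negative discriminant. Hence
$$\frac1{s_n}-\frac1{s_{n+1}}\ge\frac\zeta{(1+2\zeta)n},$$
which is impossible since the harmonic series diverges. The same argument applies to $cb$ with $c$ close to $1$, so (a) fails.

**Table 1.** Exact conditions for statement (b) of Theorem 2.

| Bound on $\alpha_n$ | Bound on the relaxation | Necessary and sufficient condition |
|---|---|---|
| $a\in(0,1)$ | $\delta_n\ge\delta$ | $\delta\ge4a/(1+a)^2$ |
| $a>0$ for even $n$, $0$ for odd $n$ | $\delta_n\ge\delta$ | $\delta\ge a/(1+a)$ |
| $1-a/n$ with $a>1$ | $1-\delta_n\le b/n^2$ | $b\le(a-1)^2/4$ |

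## 5. Conclusions

The summability hypothesis (2) of Pan and Wang can be replaced by a non-oscillation condition that can be checked before the iteration starts. Theorem 1 contains their result and applies to a wider class of spaces and parameters. Theorem 2 determines all upper bounds on inertia and relaxation that guarantee convergence throughout the $L_p$ scale.

The converse concerns bounds rather than a single prescribed parameter sequence. Its counterexamples use idle steps, a step size close to $\bar r$ and a large exponent $p$. A particular space, such as a Hilbert space, may allow more inertia. We do not know whether condition (a) of Theorem 2 suffices in every space satisfying (H), and we make no claim about the speed of convergence.
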